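# Sharp Position Overshoot Bounds for a Cooperative Tracking Law of Heading-Aligned Mobile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the continuous distributed tracking law of Xu, Su, and Cai can amplify the largest position error among $N$ mobile robots, when the network is static and all headings agree with that of the leader. First, we add an arbitrarily small ripple to the turning rate of the leader in their example, and show that the overshoot on a directed chain then grows at least like $N^{1/4}$. Then, for a fixed gain, fixed excitation constants, and bounded weighted in-degrees, we prove that $N^{1/4}$ is the worst order over all digraphs and $(\log N)^{1/4}$ is the worst order over undirected graphs. Without the ripple, the overshoot on all these networks is bounded independently of $N$. Finally, if the excitation constants are not fixed, the supremum of the overshoot over all admissible leaders and weighted digraphs is exactly $2N-1$.

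## I. Introduction

A formation controller is useful for a large fleet only if small initial errors stay small for every robot. Asymptotic stability at each fleet size does not ensure this, because the transient may grow with the number of robots.

Cooperative tracking of nonholonomic robots with a persistently exciting (PE) leader was achieved over undirected networks in [2] and over trees in [3]. Xu, Su, and Cai [1] treated every digraph with a spanning tree rooted at the leader, and proved global $\mathcal K$-exponential stability. Their overshoot function depends on the graph and bounds the Euclidean norm of the stacked errors. For the largest individual error, it never gives a factor smaller than $\sqrt N$.

The dependence of transients on fleet size is the subject of string stability [4], [5] and its extensions to networks [6], [7]. Transients of time-invariant oscillator chains were described in [8]. Recent works give frequency-domain criteria for consensus protocols [9] and obstructions to lateral string stability [10], [11]. These concern time-invariant error propagation along strings. Parametric resonance can destabilize oscillator networks [12], but the closed loop of [1] is stable for every admissible leader. To our knowledge, neither a growing lower bound nor a sharp upper bound for its overshoot was known.

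In this paper, we find how far the transient estimate of [1] can be improved on the invariant set where the headings agree. There are three contributions.

Firstly, we construct one leader, independent of $N$, for which the overshoot is at least of order $N^{1/4}$ on the unit-weight directed chain and $(\log N)^{1/4}$ on an undirected tree. This holds for every fixed choice of gains, although the Euclidean norm of the errors never increases on these networks.

Secondly, we prove matching upper bounds for all directed and all undirected networks, given a fixed gain, fixed excitation constants, and bounded weighted in-degrees. This quantifies the cost of passing from undirected to directed networks. The main tool is an estimate for finite Markov chains that needs no reversibility.

Thirdly, we show that the overshoot never exceeds $2N-1$, and that this constant is optimal when the leader and the weights are free.

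Section II defines the overshoot, and Section III proves the bounds. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $\ell^q$ norm or its induced norm. For a stack $e$ of planar vectors, $\|e\|_\infty=\max_i\|e_i\|$. The $i$-th coordinate vector is $\delta_i$, and $\mathrm i=\sqrt{-1}$. A matrix is substochastic if it is nonnegative with row sums at most one. The positive constants $c,C$ may change from line to line and never depend on $N$.

## II. Problem Formulation and Preliminaries

A leader, labeled $0$, and $N$ followers obey

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=\omega_i .$$

The weight $a_{ij}\ge0$ is positive when follower $i$ receives data from robot $j\ne i$. Define $H\in\mathbb R^{N\times N}$ by $h_{ij}=-a_{ij}$ for $i\ne j$ and $h_{ii}=\sum_{j=0}^Na_{ij}$. The network is called undirected if $H=H^{\mathsf T}$. With $\tilde x_i=x_i\cos\theta_i+y_i\sin\theta_i$ and gains $k_\omega,k_v>0$, the law of [1] is

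$$\omega_i=\omega_0-k_\omega\sum_{j=0}^Na_{ij}(\theta_i-\theta_j),\qquad v_i=v_0-k_v\sum_{j=0}^Na_{ij}(\tilde x_i-\tilde x_j).\tag{1}$$

The first three assumptions below are those of [1].

**Assumption 1.** The position of the leader is bounded.

**Assumption 2.** There are $\bar\omega,T,\mu>0$ such that $|\omega_0|,|\dot\omega_0|\le\bar\omega$ and $\int_t^{t+T}\omega_0^2\ge\mu$ for all $t\ge0$.

**Assumption 3.** Every follower can be reached from the leader by a directed path.

**Assumption 4.** $h_{ii}\le1$ for every $i$.

*Remark 1.* Any network satisfies Assumption 4 after a common factor is moved from the weights into $k_v$. Keeping $k_v$ fixed as $N$ grows thus means keeping the weighted in-degrees bounded. We call $(\bar\omega,T,\mu)$ the excitation constants.

If all headings equal $\theta_0$ initially, they do so forever. The position errors $e_i=[x_i-x_0,\ y_i-y_0]^{\mathsf T}$ then satisfy, with no approximation,

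$$\dot e=-\big(L\otimes\Pi(t)\big)e,\qquad L=k_vH,\quad \Pi=uu^{\mathsf T},\quad u=[\cos\theta_0,\ \sin\theta_0]^{\mathsf T}.\tag{2}$$

Up to a rotation of each $e_i$, these are the nominal dynamics in [1].

**Problem 1.** Determine the worst-case dependence on $N$ of the overshoot

$$\Gamma=\sup\Big\{\frac{\|e(t)\|_\infty}{\|e(t_0)\|_\infty}:\ t\ge t_0\ge0,\ e\ne0\text{ solves (2)}\Big\}.$$

*Remark 2.* Solutions of (2) are solutions of the nonlinear closed loop, at every amplitude. Lower bounds on $\Gamma$ therefore limit any local or global estimate for that loop. Our upper bounds cover aligned headings only, and heading errors may cause further amplification.

Let $P=I-H$, which is substochastic. For $\lambda\in\mathbb C$, let $\Phi_\lambda(t,s)$ be the transition matrix of

$$\dot z=-\lambda\Pi(t)z,\qquad z\in\mathbb C^2.\tag{3}$$

The Peano–Baker series gives real matrices $K_l$ with $\|K_l(t,s)\|\le(t-s)^l/l!$ and

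$$\Phi_\lambda(t,s)=\sum_{l\ge0}\lambda^lK_l(t,s),\qquad e(t)=\sum_{l\ge0}\big(L^l\otimes K_l(t,s)\big)e(s).\tag{4}$$

So (2) is solved by substituting $L=k_v(I-P)$ into an entire function of $\lambda$.

**Lemma 1.** *For every leader and $t\ge s$,*

$$\|\Phi_\lambda(t,s)\|\le\max\{1,\ \mathrm e^{-(t-s)\operatorname{Re}\lambda}\}.\tag{5}$$

*Under Assumption 2, there are $c_0\in(0,1]$ and $C_0$, depending only on $k_v,\bar\omega,T,\mu$, such that*

$$\|\Phi_\lambda(t,s)\|\le C_0\mathrm e^{-c_0(t-s)\operatorname{Re}\lambda}\quad\text{if }\operatorname{Re}\lambda\ge0,\ |\lambda|\le2k_v+1.\tag{6}$$

*Proof:* With $y=u^{\mathsf T}z$, we have $\frac{d}{dt}\|z\|^2=-2\operatorname{Re}\lambda\,|y|^2$. This gives (5).

By the Arzelà–Ascoli theorem, the headings allowed by Assumption 2 on a window of length $T$ are precompact in $C^1$, modulo $2\pi$. Every limit satisfies $\int\dot\theta_0^2\ge\mu$ and so is nonconstant. Hence $\int_s^{s+T}\Pi\ge\alpha I$ for some $\alpha(\bar\omega,T,\mu)\in(0,T]$. Taking $L^2(s,s+T)$ norms in

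$$u(t)^{\mathsf T}z(s)=y(t)+\lambda\int_s^tu(t)^{\mathsf T}u(\tau)y(\tau)\,d\tau$$

gives $\alpha\|z(s)\|^2\le(1+|\lambda|T)^2\int_s^{s+T}|y|^2$. Thus $\|z(s+T)\|^2\le(1-2c_0T\operatorname{Re}\lambda)\|z(s)\|^2$ with $c_0=\alpha T^{-1}(1+(2k_v+1)T)^{-2}$. Iteration yields (6). $\square$

## III. Main Results

We first construct the leader that makes the overshoot grow. Next we show that its growth rate is extremal. Finally we let the excitation constants vary.

### A. A Leader With Unbounded Overshoot

For $\omega_*,\nu_0>0$ and $\varepsilon\ge0$ with $\nu_0+\varepsilon<\omega_*$, consider the leader with $\theta_0(0)=0$ and

$$\omega_0=\omega_*-\nu(t)+\varepsilon\cos2\omega_*t,\qquad v_0=4+2\nu(t),\qquad \nu(t)=\frac{\nu_0}{\sqrt{t+2}}.\tag{7}$$

The leader simulated in [1] is the case $\omega_*=0.8$, $\nu_0=0.05$, $\varepsilon=0$.

We use two networks, both of which satisfy Assumptions 3 and 4.

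- The *chain* has the weights $a_{i,i-1}=1$ and no others. It has $\ell=N$ levels.
- The *tree* is the undirected complete binary tree with $\ell=\lfloor\log_2(N+1)\rfloor$ levels. Its root and any leftover followers are attached to the leader. All weights are $1/3$.

**Theorem 1.** *The leader (7) satisfies Assumptions 1 and 2. If $\varepsilon>0$, there is $c>0$, depending only on $\omega_*,\nu_0,\varepsilon,k_v$, such that for every $N$,*

$$\Gamma\ge cN^{1/4}\ \text{ on the chain},\qquad \Gamma\ge c\,(2+\ln N)^{1/4}\ \text{ on the tree}.$$

*Proof:* We build a long wave of small errors that the leader's steering focuses on one level. There are four steps.

*Step 1: Verify the assumptions.* Assumption 2 holds because $\omega_0\ge\omega_*-\nu_0-\varepsilon>0$ and $\omega_0,\dot\omega_0$ are bounded. Write $\theta_0=\vartheta-\psi$, where

$$\vartheta(t)=\omega_*t+\frac{\varepsilon}{2\omega_*}\sin2\omega_*t,\qquad \psi(t)=\int_0^t\nu .$$

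The function $\mathrm e^{\mathrm i\vartheta}$ changes sign under a shift by $\pi/\omega_*$. It therefore has periodic primitives of every order. Since $\dot\nu=-\nu^3/(2\nu_0^2)$, the $l$-th derivative of $v_0\mathrm e^{-\mathrm i\psi}$ is $O(\nu^l)$. As $\nu^3$ is integrable, three integrations by parts show that $\int_0^tv_0\mathrm e^{\mathrm i\theta_0}$ is bounded. This is Assumption 1.

*Step 2: Describe long waves on an infinite lattice.* An error profile that depends only on the level keeps this property. On levels $2,\dots,\ell-1$ it obeys

$$\dot w_n=-\Pi(t)\big[k_1(w_n-w_{n-1})+k_2(w_n-w_{n+1})\big],\tag{8}$$

where $(k_1,k_2)$ is $(k_v,0)$ for the chain and $(k_v/3,\,2k_v/3)$ for the tree. In both cases $\kappa=k_1-k_2\ne0$.

Consider (8) for all $n\in\mathbb Z$. It is solved by $\mathrm e^{\mathrm in\xi}z(t)$ whenever $z$ solves (3) with

$$\lambda=k_1(1-\mathrm e^{-\mathrm i\xi})+k_2(1-\mathrm e^{\mathrm i\xi})=\mathrm i\kappa\xi+O(\xi^2).\tag{9}$$

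Note that $\operatorname{Re}\lambda\ge0$. Put

$$\beta=\frac1{4\pi}\int_0^{2\pi}\sin s\,\sin\Big(\frac{\varepsilon}{\omega_*}\sin s\Big)ds>0,\qquad \eta=\kappa\beta\xi,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Define $\Omega(t,\xi)>0$ and $\phi(t,\xi)\in(0,\pi)$ by $\eta+\mathrm i\nu(t)=\Omega\mathrm e^{\mathrm i\phi}$, and let

$$\Theta(t,\xi)=\int_0^t\Omega(s,\xi)\,ds,\qquad r(t,\xi)=\big[\cos\tfrac\phi2,\ -\mathrm i\sin\tfrac\phi2\big]^{\mathsf T}.$$

The following approximation is proved in the Appendix.

**Claim 1.** *For $0<\xi\le1$, let $z(t,\xi)$ solve (3) with $\lambda$ from (9) and $z(0,\xi)=r(0,\xi)$. Then, for all $t\ge0$,*

$$\big\|\mathrm e^{\mathrm i\kappa\xi t/2}\mathrm e^{\psi(t)J}z(t,\xi)-\mathrm e^{\mathrm i\Theta(t,\xi)}r(t,\xi)\big\|\le C(\xi+\xi\sqrt t+\xi^2t).$$

*Step 3: Focus the waves.* Fix $\tau\ge1$, $n_0\in\mathbb Z$, and $0<\delta\le1/2$. With $\xi=\delta\sigma/\sqrt\tau$, the function

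$$w_n(t)=\int_1^2\mathrm e^{\mathrm i[(n-n_0)\xi+\kappa\xi\tau/2-\Theta(\tau,\xi)]}\,z(t,\xi)\,d\sigma$$

solves (8). By Claim 1,

$$\mathrm e^{\psi(\tau)J}w_{n_0}(\tau)=\int_1^2r(\tau,\xi)\,d\sigma+O(\delta),$$

uniformly in $\tau$. Since $[1,\ \mathrm i]\,r=\cos\frac\phi2+\sin\frac\phi2\ge1$, the last integral has norm at least $1/\sqrt2$. We fix $\delta$, independently of $\tau$, so small that $\|w_{n_0}(\tau)\|\ge1/2$.

On $[\tau/2,\tau]$, both $\nu$ and $\Omega$ lie between $c\tau^{-1/2}$ and $C\tau^{-1/2}$. Hence

$$\frac{\partial^2\Theta(\tau,\xi)}{\partial\sigma^2}=\frac{(\kappa\beta\delta)^2}{\tau}\int_0^\tau\frac{\nu^2}{\Omega^3}\,dt\ge c\sqrt\tau .$$

Van der Corput's lemma [15, Ch. VIII] states that, for smooth real $f$ with $|f''|\ge\Lambda>0$,

$$\Big|\int_1^2\mathrm e^{\mathrm if}g\Big|\le C\Lambda^{-1/2}\Big(|g(2)|+\int_1^2|g'|\Big).$$

The remaining terms in the phase of $w_n(0)$ are linear in $\sigma$. The amplitude $r(0,\xi)$ has total variation at most $\pi/2$, because $\phi$ is monotone in $\xi$. Thus $\|w_n(0)\|\le C\tau^{-1/4}$ for every $n$. Taking the real or the imaginary part gives a real solution of (8) with

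$$\sup_n\|w_n(0)\|\le C\tau^{-1/4},\qquad \|w_{n_0}(\tau)\|\ge\tfrac14.\tag{10}$$

*Step 4: Return to the finite network.* Take $n_0=\lceil\ell/2\rceil$ and $\tau=\ell/(8\mathrm ek_v)$, with $\ell$ large. Give every robot on level $n$ the initial error $w_n(0)$, and give leftover followers zero error.

Expansion (4) applies to both the lattice and the $\ell$-level system. Their coupling matrices have $\ell^\infty$ norm at most $2k_v$ and share rows $2,\dots,\ell-1$. Their $l$-th powers therefore share row $n_0$ for $l<\ell/2$. For $l\ge\ell/2$, we have $(2k_v\tau)^l/l!\le(2\mathrm ek_v\tau/l)^l\le2^{-l}$.

At level $n_0$ and time $\tau$, the two solutions thus differ by at most $2\sup_n\|w_n(0)\|$. By (10), $\Gamma\ge c\ell^{1/4}-2$ for large $\ell$. Since always $\Gamma\ge1$, decreasing $c$ proves the theorem for every $N$. $\square$

*Remark 3.* Dispersion is known to make $\ell^2$-stable difference schemes unstable in the maximum norm [13], and the use of van der Corput's lemma to show this is standard [14]. Here the leader creates the dispersion. The ripple gives the two planar error components different propagation speeds along the network. The drift $\nu\asymp t^{-1/2}$ couples them at the wavelength $\sqrt t$, the shortest that survives the damping up to time $t$.

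*Remark 4.* On both networks $H+H^{\mathsf T}$ is positive definite, so $\|e(t)\|$ is nonincreasing. The Lyapunov function $V_1$ of [1], with identity weight, shows no transient at all.

### B. Matching Upper Bounds for General Networks

No other network or leader gives faster growth when the gain and the excitation constants are fixed.

**Theorem 2.** *Under Assumptions 2–4, there is $C$, depending only on $k_v,\bar\omega,T,\mu$, such that $\Gamma\le CN^{1/4}$. If the network is undirected, then $\Gamma\le C(2+\ln N)^{1/4}$.*

*Proof:* Assumption 2 is invariant under time shifts, so let $t_0=0$. For $t\le1$, (4) bounds the amplification by $\mathrm e^{2k_v}$. Fix $t\ge1$ and a follower $i$. We proceed in three steps.

*Step 1: Choose a norm adapted to $i$ and $t$.* Let

$$A=L+t^{-1}I,\qquad p(s)=\mathrm e^{-sA^{\mathsf T}}\delta_i,\qquad m=\int_0^\infty p(s)\,ds .$$

Then $p(s)\ge0$ and $\|p(s)\|_1\le\mathrm e^{-s/t}$. Hence $\|m\|_1\le t$ and $A^{\mathsf T}m=\delta_i$.

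The last identity forces $A_{lj}=0$ whenever $m_l>0=m_j$. The vectors supported on $\{j:m_j>0\}$ therefore form an $A^{\mathsf T}$-invariant subspace containing $\delta_i$. We delete the other indices and assume $m>0$.

Define the Hilbert norm $\|x\|_*^2=\sum_j|x_j|^2/m_j$, so that $\|x\|_1\le\sqrt t\,\|x\|_*$. From $A^{\mathsf T}m\ge0$ we get $P^{\mathsf T}m\le\rho m$, with $\rho=1+1/(k_vt)$. By the Cauchy–Schwarz inequality,

$$\|P^{\mathsf T}x\|_*^2\le\sum_j\frac{(P^{\mathsf T}m)_j}{m_j}\sum_lP_{lj}\frac{|x_l|^2}{m_l}\le\rho\|x\|_*^2.\tag{11}$$

*Step 2: Estimate $p(s)$ in this norm.* The following claim is the only place where $N$ enters. It is proved in the Appendix.

**Claim 2.** *For all $s>0$, $s\|p(s)\|_*^2\le15\sqrt N$. If $H=H^{\mathsf T}$, then $s\|p(s)\|_*^2\le6\sqrt{2+\ln N}$.*

*Step 3: Factor the transition matrix.* Let $F(\lambda)$ be one of the four entries of $\Phi_\lambda(t,0)$, and let $G(\lambda)=\mathrm e^{c_0t\lambda}F(\lambda)$. If $\lambda=k_v(1-\zeta)$ with $|\zeta|\le\rho$, then $\operatorname{Re}\lambda\ge-1/t$ and $|\lambda|\le2k_v+1$. Lemma 1 gives $|G(\lambda)|\le\max\{C_0,\mathrm e\}$ there.

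Von Neumann's inequality [22] states that $\|g(X)\|\le\max_{|\zeta|\le\rho}|g(\zeta)|$ for an entire function $g$ and a Hilbert space operator with $\|X\|\le\rho$. By (11), it gives $\|G(L^{\mathsf T})\|_*\le\max\{C_0,\mathrm e\}$. Since $F(L^{\mathsf T})\delta_i=\mathrm e^{c_0}G(L^{\mathsf T})p(c_0t)$,

$$\sum_j|F(L)_{ij}|\le\sqrt t\,\|F(L^{\mathsf T})\delta_i\|_*\le C\sqrt t\,\|p(c_0t)\|_* .$$

Apply Claim 2 with $s=c_0t$, sum over the four entries, and use (4). $\square$

*Remark 5.* The proof of Claim 2 localizes the sector inequality obtained from cycle decompositions [18], [19] to the states where a density is large. Its undirected part uses the quantity $\sum_j\max_sp_j(s)$, following Norris, Peres, and Zhai [20]. They bound the hitting-time probabilities of a discrete-time chain by $N/t$ in general, $O(\sqrt N/t)$ under reversibility, and $O(\log N/t)$ for walks on graphs. Claim 2 is a related mean-square estimate in continuous time.

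The next result shows that the ripple in (7) is needed.

**Theorem 3.** *Under Assumptions 2–4, suppose $|\int_0^t\mathrm e^{2\mathrm i\theta_0}|\le B$ for all $t\ge0$. Then $\Gamma\le C$, where $C$ depends only on $k_v,\bar\omega,T,\mu,B$.*

*Proof:* After replacing $B$ by $2B$, we may again take $t_0=0$ and $t\ge1$. Write $F(\zeta)=\Phi_\lambda(t,0)=\sum_nF_n\zeta^n$, with $\lambda=k_v(1-\zeta)$. Since $\|P\|_\infty\le1$, it suffices to bound $\sum_n\|F_n\|$.

By hypothesis, $\Pi=\frac12I+\dot U$ with $U$ bounded. Differentiating (3) with respect to $\lambda$ gives

$$\zeta F'-\frac{k_vt}2F=\frac{k_vt}2(\zeta-1)F+k_v\zeta\int_0^t\Phi_\lambda(t,s)\dot U(s)\Phi_\lambda(s,0)\,ds .$$

Let $\zeta=\mathrm e^{\mathrm i\xi}$ with $|\xi|\le\pi$, so that $|\lambda|\le k_v|\xi|$ and $\operatorname{Re}\lambda\ge c\xi^2$. Integrate by parts, noting that each $s$-derivative of a transition matrix produces a factor $\lambda$. By (6),

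$$\|F\|\le C\mathrm e^{-ct\xi^2},\qquad \big\|\zeta F'-\tfrac{k_vt}2F\big\|\le C(1+t|\xi|)\mathrm e^{-ct\xi^2}.$$

Put $b_n=t+(n-k_vt/2)^2$. Parseval's identity yields $\sum_nb_n\|F_n\|_F^2\le C\sqrt t$. Since $\sum_n1/b_n\le C/\sqrt t$, the Cauchy–Schwarz inequality finishes the proof. This last step is the Carlson–Beurling argument [14]. $\square$

*Remark 6.* Theorems 1–3 settle the order of the worst overshoot for every choice of excitation constants. Necessarily $\mu\le T\bar\omega^2$.

- If $\mu<T\bar\omega^2$, then (7) is admissible for $\sqrt{\mu/T}<\omega_*<\bar\omega$ and small $\nu_0,\varepsilon>0$. The worst overshoot has exact order $N^{1/4}$ over digraphs and $(\log N)^{1/4}$ over undirected graphs.
- If $\mu=T\bar\omega^2$, then $\omega_0$ is a nonzero constant, and Theorem 3 bounds the overshoot independently of $N$.

### C. Exact Overshoot Over All Admissible Leaders

We now allow the excitation constants to depend on the network.

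**Theorem 4.** *For every $N\ge1$ and $k_v>0$, the supremum of $\Gamma$ over all leaders and weighted networks satisfying Assumptions 1–4 equals $2N-1$.*

*Proof:* *Step 1: Show that $\Gamma\le2N-1$.* Fix $t\ge t_0$ and a unit vector $w\in\mathbb R^2$. The transition matrix depends continuously on $P$. We may thus assume that $P$ has row sums less than one and distinct eigenvalues $\zeta_1,\dots,\zeta_N$.

By (5), the function $f(\zeta)=\Phi_{k_v(1-\zeta)}(t,t_0)^{\mathsf T}w$ satisfies $\|f\|\le1$ on the unit disc. Multiplication by $f^{\mathsf T}$ is therefore a contraction between Hardy spaces. Testing its adjoint on reproducing kernels shows that the Pick matrix

$$\Big[\frac{\sigma^2-f(\zeta_l)^*f(\zeta_j)}{1-\bar\zeta_l\zeta_j}\Big]_{l,j=1}^N$$

is positive semidefinite for $\sigma=1$. Take the least $\sigma\in[0,1]$ with this property. The matrix is then singular, so it equals $[g_l^*g_j]$ for some $g_j\in\mathbb C^{N-1}$.

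It follows that the families $(\zeta_jg_j,\sigma)$ and $(g_j,f(\zeta_j))$ have the same Gram matrix. Hence a single contraction satisfies, for all $j$,

$$\begin{bmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{bmatrix}\begin{bmatrix}\zeta_jg_j\\ \sigma\end{bmatrix}=\begin{bmatrix}g_j\\ f(\zeta_j)\end{bmatrix},\qquad \mathsf A\in\mathbb C^{(N-1)\times(N-1)} .$$

Eliminating $g_j$ gives $f(\zeta_j)=\sum_nb_n\zeta_j^n$, where $b_0=\sigma\mathsf D$ and $b_{n+1}=\sigma\mathsf C\mathsf A^n\mathsf B$.

We have $\mathsf A^*\mathsf A+\mathsf C^*\mathsf C\le I$ and $\mathsf A\mathsf A^*+\mathsf B\mathsf B^*\le I$. Telescoping and taking traces shows that $\sum_n\|\mathsf C\mathsf A^n\|_F^2$ and $\sum_n\|\mathsf A^n\mathsf B\|^2$ are both at most $N-1$. Separating even and odd powers and using the Cauchy–Schwarz inequality,

$$\sum_n\|b_n\|\le1+\sum_{n\ge0}\|\mathsf C\mathsf A^n\|\big(\|\mathsf A^n\mathsf B\|+\|\mathsf A^{n+1}\mathsf B\|\big)\le2N-1 .$$

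Since $P$ is diagonalizable, (4) gives $w^{\mathsf T}e_i(t)=\sum_{n,j}(P^n)_{ij}\,b_n^{\mathsf T}e_j(t_0)$. The modulus of this sum is at most $(2N-1)\|e(t_0)\|_\infty$, as required.

*Step 2: Construct a leader that reverses alternate modes.* Fix $N$ and let $\varrho\downarrow0$. Constants in $O(\varrho)$ may depend on $N$ and $k_v$. Take the directed chain with weights $a_{i,i-1}=\varrho^{2(N-i)}$. The eigenvalues of $L$ are $\lambda_i=k_v\varrho^{2(N-i)}$.

Let $\chi:[0,1]\to[0,\pi]$ be a smooth increasing bijection whose derivatives all vanish at both ends. Starting from $\theta_0=0$, the leader makes consecutive half-turns numbered $n=2,\dots,N$. Half-turn $n$ starts at time $t_n$ and follows

$$\theta_0(t)=(n-2)\pi+\chi\big(s_n(t-t_n)\big),\qquad s_n=\varrho^{2(N-n)+1}.$$

After the last half-turn ends at time $t_*$, let $\omega_0$ rise smoothly to $1$ and stay there. Set $v_0=\omega_0$, so that the leader moves on a unit circle. Assumptions 1 and 2 hold, with $T$ depending on $\varrho$.

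Let $d=[0,1]^{\mathsf T}$, and consider (3) with $\lambda=\lambda_i$ during half-turn $n$.

Case 1: $i<n$. The transition matrix differs from $I$ by at most $\lambda_i/s_n\le k_v\varrho$.

Case 2: $i\ge n$. The function $\hat z=Ju+(\omega_0/\lambda_i)u$ satisfies

$$\dot{\hat z}+\lambda_i\Pi\hat z=(\dot\omega_0u+\omega_0^2Ju)/\lambda_i .$$

The norm of the right side has integral $O(s_n/\lambda_i)=O(\varrho)$. Also, $\hat z$ goes from $\pm d$ to $\mp d$. By (5), the transition matrix sends $d$ to $-d+O(\varrho)$.

Combining the half-turns gives $\Phi_{\lambda_i}(t_*,0)d\to(-1)^{i-1}d$.

*Step 3: Choose the initial errors.* The matrix $L$ has an eigenvector $\mathbf v^i$ for $\lambda_i$ with $\mathbf v^i_j=0$ for $j<i$ and

$$\mathbf v^i_j=\prod_{l=i+1}^j(1-\lambda_i/\lambda_l)^{-1}\to1\quad\text{for } j\ge i .$$

Take $e(0)=\big(\mathbf v^1+2\sum_{i\ge2}(-1)^{i-1}\mathbf v^i\big)\otimes d$. Then

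$$e_j(0)\to(-1)^{j-1}d,\qquad e_j(t_*)\to(2j-1)d.\tag{12}$$

Hence $\Gamma\to2N-1$. $\square$

*Remark 7.* Step 1 combines three known devices: replacing a function of a Markov matrix by an interpolant [21], realizing a Pick interpolant by a contraction [22], and the Boyd–Doyle comparison of peak and RMS gains [23]. Steps 2 and 3 show that steering a unicycle suffices to approach the resulting constant.

*Remark 8.* Theorem 2 of [1] bounds the Euclidean error norm by $M_0(r_0)\mathrm e^{-C_3(t-t_0)}$, where $r_0$ is its initial value. By (12), any $M_0$ valid for all admissible leaders and networks with $N$ followers satisfies $M_0(r)\ge r\sqrt{(4N^2-1)/3}$, whatever the rate $C_3$.

*Remark 9.* The lower bounds concern the constant-gain law (1), and do not apply to every controller. For example, suppose $\omega_0>0$ and replace $k_v$ by $k_v\omega_0(t)$. Using $\theta_0$ as the time variable gives (2) with unit turning rate, to which Theorem 3 applies.

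## IV. Illustrative Examples

Both examples are analytic. First, take the leader simulated in [1], with $\omega_0=0.8-(400t+800)^{-1/2}$. Here $\mathrm e^{2\mathrm i\theta_0}=\mathrm e^{1.6\mathrm it}\mathrm e^{-2\mathrm i\psi}$ has a bounded primitive, by the integrations by parts used for Theorem 1. So Theorem 3 gives one overshoot bound for all networks satisfying Assumptions 3 and 4.

Now add $\varepsilon\cos1.6t$ to $\omega_0$, with any $0<\varepsilon<0.75$. By Theorems 1 and 2, the overshoot on the chain has exact order $N^{1/4}$. This is an asymptotic statement, and for small $\varepsilon$ the growth may appear only in very large fleets.

Second, take $N=4$ in the construction for Theorem 4. In the limit $\varrho\to0$, each half-turn reflects the tail of the chain about one robot. The errors along $d$ evolve as

$$(1,-1,1,-1)\to(1,3,1,3)\to(1,3,5,3)\to(1,3,5,7).$$

## V. Conclusions

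For static networks and aligned headings, we have determined the worst position overshoot of the continuous law of [1]. With a fixed gain, bounded weighted in-degrees, and fixed excitation constants satisfying $\mu<T\bar\omega^2$, its order is $N^{1/4}$ on digraphs and $(\log N)^{1/4}$ on undirected graphs. Over all admissible leaders and weighted digraphs, its supremum is $2N-1$. The sharp amplification of initial heading errors is not determined here.

## Appendix

*Proof of Claim 1:* We use first-order averaging, followed by the classical adiabatic approximation [24].

Let $Z=\operatorname{diag}(1,-1)$. The matrix

$$\mathrm e^{\psi J}\Pi\mathrm e^{-\psi J}=\frac12I+\frac12\begin{bmatrix}\cos2\vartheta&\sin2\vartheta\\ \sin2\vartheta&-\cos2\vartheta\end{bmatrix}$$

is periodic. The mean of $\sin2\vartheta$ is zero by oddness, and the mean of $\cos2\vartheta$ is $-2\beta$ by the addition formula. So this matrix equals $\frac12I-\beta Z+\dot Y$ with $Y$ periodic.

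Let $q=\mathrm e^{\mathrm i\kappa\xi t/2}\mathrm e^{\psi J}z$. Then $\|q\|\le1$ by (5), and (9) gives

$$\dot q=(S-\lambda\dot Y)q+O(\xi^2),\qquad S=\nu J+\mathrm i\eta Z .$$

Hence $\tilde q=(I+\lambda Y)q=q+O(\xi)$ satisfies

$$\dot{\tilde q}-S\tilde q=\lambda(YS-SY)q+O(\xi^2)=O(\xi\nu+\xi^2).\tag{13}$$

The norm of this residual has integral $O(\xi\sqrt t+\xi^2t)$ over $[0,t]$.

Put $r_\perp=[-\sin\frac\phi2,\ -\mathrm i\cos\frac\phi2]^{\mathsf T}$. Direct calculation gives

$$Sr=\mathrm i\Omega r,\qquad Sr_\perp=-\mathrm i\Omega r_\perp,\qquad \dot r=\tfrac12\dot\phi\,r_\perp,\qquad \dot r_\perp=-\tfrac12\dot\phi\,r .$$

Since $\dot\phi=\eta\dot\nu/\Omega^2$ and $\dot\nu=-\nu^3/(2\nu_0^2)$,

$$\gamma:=\frac{\mathrm i\dot\phi}{4\Omega}=-\frac{\mathrm i\eta}{8\nu_0^2}\sin^3\phi .$$

The function $\hat q=\mathrm e^{\mathrm i\Theta}(r+\gamma r_\perp)=\mathrm e^{\mathrm i\Theta}r+O(\xi)$ satisfies

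$$\dot{\hat q}-S\hat q=\mathrm e^{\mathrm i\Theta}\big(\dot\gamma\,r_\perp-\tfrac12\gamma\dot\phi\,r\big)=O(\xi|\dot\phi|).\tag{14}$$

The norm of this residual has integral $O(\xi)$, because $\phi\in(0,\pi)$ is monotone in $t$.

The flow of the skew-Hermitian matrix $S$ is unitary, and $\tilde q(0)-\hat q(0)=O(\xi)$. Subtracting (14) from (13) and applying variation of constants proves the claim. $\square$

*Proof of Claim 2:* Write $E(s)=\|p(s)\|_*^2$ and $\langle f,g\rangle=\sum_jm_jf_jg_j$.

*Step 1: Prove a localized sector inequality.* Add a node $0$ and define nonnegative edge flows by

$$c_{lj}=-m_lA_{lj}\ \ (l\ne j),\qquad c_{0j}=(A^{\mathsf T}m)_j,\qquad c_{l0}=m_l\sum_jA_{lj}.$$

At each node $j\ne0$, both the inflow and the outflow equal $m_jA_{jj}$. The flow is thus balanced, so it is a nonnegative combination of unit flows around simple cycles. Extend real vectors by $f_0=g_0=0$, and put

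$$\mathcal D(f,g)=\sum_{l,j\ge1}m_lA_{lj}f_lg_j=\sum_{l\ne j}c_{lj}(f_j-f_l)g_j .$$

By balance, $\mathcal D(f):=\mathcal D(f,f)=\frac12\sum_{l\ne j}c_{lj}(f_j-f_l)^2$. We show that, if $g$ has at most $n$ nonzero entries,

$$|\mathcal D(f,g)|\le2n\sqrt{\mathcal D(f)\mathcal D(g)}.\tag{15}$$

Consider one cycle, and let $\Delta f,\Delta g$ be the vectors of increments along it. Suppose $g$ vanishes somewhere on the cycle. Then every vertex is within $n$ steps of a zero, so $g_j^2\le n\|\Delta g\|^2$. Hence $\sum g_j^2\le n^2\|\Delta g\|^2$ on the cycle, and

$$\Big|\sum_{(l,j)\text{ in the cycle}}(f_j-f_l)g_j\Big|\le n\|\Delta f\|\|\Delta g\| .$$

If $g$ has no zero on the cycle, the cycle has at most $n$ vertices. Subtracting one of its values from $g$ changes neither side and reduces to the previous case. Summing over the cycles with the Cauchy–Schwarz inequality gives (15).

*Step 2: Treat general digraphs.* Let $f_j(s)=p_j(s)/m_j$ and $d(s)=\sqrt{\mathcal D(f(s))}$. For a fixed vector $g$,

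$$\frac{d}{ds}\langle f(s),g\rangle=-\mathcal D(f(s),g),\qquad \dot E=-2d^2,\qquad \int_0^\infty f_j(s)\,ds=1 .$$

In particular, $E$ is nonincreasing. Fix $b>0$ and set $K=E(b)/3$. Let $g_j(s)=\max\{f_j(s)-K,0\}$, and let $n(s)$ be the number of nonzero entries of $g(s)$. Truncation does not increase increments, so $\mathcal D(g(s))\le d(s)^2$. Markov's inequality gives $\int_0^\infty n(s)\,ds\le N/K$.

For $s\le b$, the bound $\|p(s)\|_1\le1$ implies

$$\langle f(s),g(s)\rangle\ge E(s)-K\ge2K,\qquad \int_0^\infty\langle f(\tau),g(s)\rangle\,d\tau=\sum_jm_jg_j(s)\le1 .$$

So the nonnegative function $\tau\mapsto\langle f(\tau),g(s)\rangle$ falls from at least $2K$ to at most $K$ somewhere in $[s,s+1/K]$. By (15),

$$K\le2n(s)\,d(s)\int_0^{1/K}d(s+\tau)\,d\tau .$$

Take square roots, integrate over $s\in[b/2,b]$, and apply the Cauchy–Schwarz inequality twice. This gives

$$\frac{Kb^2}4\le\frac{2N}K\int_0^{1/K}\!\!\int_{b/2}^bd(s)d(s+\tau)\,ds\,d\tau\le\frac{2N}{K^2}\int_{b/2}^\infty d(s)^2ds\le\frac{N E(b/2)}{K^2}.$$

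Substituting $K=E(b)/3$,

$$\big(bE(b)\big)^3\le216N\cdot\tfrac b2E\big(\tfrac b2\big).$$

The number $Q=\sup_{s>0}sE(s)$ is finite, since $E$ decays exponentially. Hence $Q^3\le216NQ$, and $Q\le15\sqrt N$.

*Step 3: Treat undirected graphs.* Now $\mathrm e^{-sA}$ is symmetric and substochastic. By the Liskevich–Perelmuter theorem [16], see also [17, Theorem 1], such a semigroup extends to analytic contractions on $\ell^q$ in the sector $|\arg s|<\arccos|1-2/q|$, for $1<q<\infty$.

Take $q=2+\ln N$. The sine of the sector angle is $2\sqrt{q-1}/q>q^{-1/2}$. Cauchy's estimate on the circle of radius $s/\sqrt q$ about $s$ gives

$$\|\dot p(s)\|_1\le\|A\mathrm e^{-sA}\|_\infty\le N^{1/q}\|A\mathrm e^{-sA}\|_q\le\frac{\mathrm e\sqrt q}s .$$

Since $E$ is nonincreasing and $\int_0^\infty p_j=m_j$,

$$\frac b2E(b)\le\int_{b/2}^bE(s)\,ds\le\sum_j\max_{[b/2,b]}p_j\le1+\int_{b/2}^b\|\dot p(s)\|_1ds\le3\sqrt q .$$

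This is the second bound. $\square$

## References

[1] L. Xu, Y. Su, and H. Cai, "Cooperative global $\mathcal K$-exponential tracking control of multiple mobile robots—Extended version," arXiv:2409.01602, 2024.

[2] W. Dong, "Tracking control of multiple-wheeled mobile robots with limited information of a desired trajectory," *IEEE Trans. Robot.*, vol. 28, no. 1, 2012.

[3] M. Maghenem, A. Loría, and E. Panteley, "A cascades approach to formation-tracking stabilization of force-controlled autonomous vehicles," *IEEE Trans. Autom. Control*, vol. 63, no. 8, 2018.

[4] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, no. 3, 1996.

[5] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[6] H. G. Tanner, G. J. Pappas, and V. Kumar, "Leader-to-formation stability," *IEEE Trans. Robot. Autom.*, vol. 20, no. 3, 2004.

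[7] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, no. 3, 2018.

[8] C. E. Cantos and J. J. P. Veerman, "Transients in the synchronization of oscillator arrays," arXiv:1308.4919, 2013.

[9] S. B. Mudhangulla and O. M. Anubi, "Generalized string-stability criteria for consensus protocols," arXiv:2604.21329, 2026.

[10] S. Li, S. Darbha, and Y. Zhou, "Lateral string stability for vehicle platoons: Formulation, definition, and analysis," arXiv:2605.01731, 2026.

[11] N. Kumar, S. Li, and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[12] K. Chikmagalur and B. Bamieh, "Parametric resonance in networked oscillators," arXiv:2406.11117, 2024.

[13] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

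[14] P. Brenner, V. Thomée, and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer, 1975.

[15] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

[16] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[17] M. Haase, P. C. Kunstmann, and H. Vogt, "On the numerical range of generators of symmetric $L_\infty$-contractive semigroups," arXiv:1603.08862, 2016.

[18] S. R. S. Varadhan, "Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 31, 1995.

[19] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[20] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

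[21] O. Szehr, D. Reeb, and M. M. Wolf, "Spectral convergence bounds for classical and quantum Markov processes," arXiv:1301.4827, 2013.

[22] J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*. Amer. Math. Soc., 2002.

[23] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[24] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.
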